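\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for First- and\\ Zeroth-Order Learning in Asynchronous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits gradient-based learning in quasidominant convex games in which no agent waits more than $B$ steps between updates. Wang, Yi, Zavlanos, and Johansson bounded the squared distance to the Nash equilibrium at time $T$ by $\OO(B^3\ln(T/B)/T)$ under first-order feedback and, in expectation, by $\OO(B^2\ln(T/B)/T^{1/3})$ under zeroth-order feedback. We derive both theorems from one elementary lemma, whose proof looks only at the latest update of each agent. It needs no estimate of how far the actions drift within a time window and no contraction property of the update map. With the same assumptions, algorithms, and parameters, the resulting bounds have a better dependence on $B$. With a different perturbation size, the same proof gives the zeroth-order rate $\tilde{\OO}(\sqrt{B/T})$, which answers a question left open by those authors.
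\end{abstract}

\section{Introduction}

Convex games model competition in markets, traffic, and communication networks. In such systems, each agent revises its action using either the gradient or the observed value of its own cost, and one asks how fast the joint action approaches a Nash equilibrium. When all agents move together, strong monotonicity of the game gives explicit rates even if only cost values are observed \cite{bravo,drusvyatskiy,ba}. When agents follow separate schedules, the usual argument breaks down, since monotonicity controls a sum over all agents and only some of them move.

In this paper, we consider the asynchronous model of Wang, Yi, Zavlanos, and Johansson \cite{wang}. For quasidominant games in which the gaps between updates are at most $B$, their two main theorems give the last-iterate rates
\begin{align}\label{eq:old}
\OO\Big(\frac{B^3\ln(T/B)}{T}\Big)\quad\text{and}\quad
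\OO\Big(\frac{B^2\ln(T/B)}{T^{1/3}}\Big)
\end{align}
for first- and zeroth-order learning, respectively. Each of their proofs enumerates the updates of an agent in a window of length $B$, adds up the corresponding inequalities, and moves every gradient back to the start of the window. This creates three drift terms that must be bounded separately. The zeroth-order proof also tracks a shifted copy of the equilibrium.

Our contributions are the following. We give one short proof of both theorems. An agent's current action is the output of its latest update, and a single update brings that agent's weighted mean-square error below a fixed fraction of the largest such error, up to an additive constant. The other updates in the window can therefore be ignored, so no sum and no drift term appears. The first-order theorem follows at once. After a rescaling, the zeroth-order algorithm is the same iteration on the same action sets with a biased gradient, so no shifted equilibrium is needed. Finally, the proof improves both bounds in \eqref{eq:old} and shows that the zeroth-order algorithm attains the rate $\tilde{\OO}(T^{-1/2})$ asked about in \cite[Sec.~V]{wang}.

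Closest to our argument, besides \cite{wang}, is the theory of asynchronous contractions in weighted maximum norms \cite{bertsekas,feyz}, from which we borrow the induction over time windows. That theory offers another route to the first-order theorem. One uses smoothness in an agent's own action to show that a small gradient step contracts, deduces that the joint update is a block contraction, and applies an asynchronous convergence theorem. For exact gradients this even gives geometric convergence, so the first-order rate below is not new in itself. Our proof replaces the contraction estimates by the expansion of one square, and in this form it also covers the zeroth-order theorem. A pathwise contraction bound does not, because the noise of the gradient estimate grows as the perturbation shrinks. Stochastic versions of the theory \cite{tsitsiklis,qu} control accumulated noise through auxiliary processes, which we do not need. Maximum-norm bounds on expected errors also appear in \cite{lei}, where each asynchronous update is an inexact proximal best response computed by many stochastic gradient steps. The Lyapunov function $V_t$ and inequality \eqref{eq:key} below are taken from \cite{wang}. We prove the inequality here and rely on no result of that paper.

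A second related line of work concerns zeroth-order learning in synchronous games. The one-point estimator of \cite{flaxman} was shown in \cite{bravo} to give the rate $T^{-1/3}$. This was improved to $T^{-1/2}$ in \cite{drusvyatskiy} by analyzing a smoothed game under an additional Lipschitz condition on the Jacobian; see \cite{ba,tatarenko} for other algorithms with this rate up to logarithms. Our rescaling is related to the observation in \cite{drusvyatskiy} that shrinking the action set preserves its normal cones. We absorb the bias by Young's inequality, as is standard for biased stochastic gradients \cite{ajalloeian}.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:lemma} proves the main lemma. Sections~\ref{sec:FO} and~\ref{sec:ZO} state the first- and zeroth-order theorems, which are deduced from the lemma in the Appendix. Section~\ref{sec:conclusion} concludes.

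\section{Problem Definition}\label{sec:problem}

There are $N$ agents. Agent $i$ chooses $x_i$ from a closed convex set $\X_i\subset\mathbb{R}^d$ of diameter at most $D$, with $\{y:\|y\|\le R\}\subseteq\X_i$ for some $R>0$. Its cost $C_i(x_i,x_{-i})$ is a measurable function on $\X=\prod_i\X_i$, and $\nabla_iC_i$ denotes the gradient with respect to $x_i$. We write $\PP_K$ for the Euclidean projection onto a closed convex set $K$.

Time is indexed by $t=1,2,\ldots$. Agent $i$ has a fixed set $\TT^i$ of update times, and an update at time $t$ takes effect at time $t+1$. The only requirement on these sets is partial asynchronism \cite{bertsekas}.

\begin{assumption}\label{as:delay}
For some integer $B\ge1$, every set $\TT^i$ meets every interval $[t,t+B)$, $t\ge1$.
\end{assumption}

Our goal is to bound the distance from the joint action $x_T$ to the Nash equilibrium. Constants in $\OO(\cdot)$ depend only on the game. They do not depend on $B$, $T$, the schedules, or the algorithm parameters. The notation $\tilde{\OO}(\cdot)$ also hides logarithms.

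\section{A One-Update Bound for Asynchronous Games}\label{sec:lemma}

In this section, we prove the estimate behind both theorems. We first recall the classical mechanism in a quadratic game, and then treat general costs and inexact gradients.

\subsection{Simple Case Illustration}

Take unconstrained scalar actions and $\nabla_iC_i(x)=\sum_jJ_{ij}x_j$, where $J_{ii}-\sum_{j\ne i}|J_{ij}|\ge\varepsilon>0$. If agent $i$ takes a gradient step of size $\eta\le1/\max_jJ_{jj}$ at time $s$, then
\begin{align*}
|x_{i,s+1}|&\le(1-\eta J_{ii})|x_{i,s}|+\eta\sum_{j\ne i}|J_{ij}||x_{j,s}|\\
&\le(1-\eta\varepsilon)\|x_s\|_\infty .
\end{align*}
Suppose that $\|x_s\|_\infty\le a$ for all $s\ge t_0$. From time $t_0+B$ on, every coordinate is the output of an update made at or after $t_0$, so the bound improves to $(1-\eta\varepsilon)a$. The number of updates that each agent has made is irrelevant. The general proof applies this reasoning to mean-square errors.

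\subsection{General Function Case}

We work under the condition used in \cite{wang}.

\begin{assumption}[Quasidominance]\label{as:cost}
For all $i,j$, the cost $C_i$ is $\mu_i$-strongly convex in $x_i$, and $\nabla_iC_i$ is $L_{ij}$-Lipschitz in $x_j$. For some weights $r_1,\ldots,r_N>0$,
\begin{align}\label{eq:eps}
\varepsilon:=\min_i\Big\{\mu_i-\frac1{r_i}\sum_{j\ne i}L_{ij}r_j\Big\}>0 .
\end{align}
\end{assumption}

We scale the weights so that $\min_ir_i=1$, which does not change $\varepsilon$, and put $\bar\mu=\max_i\mu_i\ge\varepsilon$.

By convexity, $x^*\in\X$ is a Nash equilibrium exactly when $\langle\nabla_iC_i(x^*),x_i-x_i^*\rangle\ge0$ for all $i$ and all $x_i\in\X_i$. Such a point exists by Brouwer's theorem, applied to the continuous map $x\mapsto(\PP_{\X_i}(x_i-\nabla_iC_i(x)))_i$. For $x\in\X$, put $e_j=\|x_j-x_j^*\|$. Then
\begin{align}\label{eq:key}
&\langle\nabla_iC_i(x),x_i-x_i^*\rangle\nonumber\\
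&\quad\ge\mu_ie_i^2+\langle\nabla_iC_i(x_i^*,x_{-i}),x_i-x_i^*\rangle\nonumber\\
&\quad\ge\mu_ie_i^2-\sum_{j\ne i}L_{ij}e_ie_j ,
\end{align}
where the first inequality is strong convexity, and the second follows by replacing $x_{-i}$ with $x_{-i}^*$ and using the equilibrium condition. In particular, $x^*$ is unique: if $x$ is also an equilibrium and $i$ maximizes $e_i/r_i$, then \eqref{eq:key} gives $0\ge\varepsilon e_i^2$.

Now let $z_1\in\X$, and consider the iteration
\begin{align}\label{eq:generic}
z_{i,t+1}=\begin{cases}
\PP_{\X_i}(z_{i,t}-\gamma g_{i,t}),&t\in\TT^i,\\
z_{i,t},&t\notin\TT^i,
\end{cases}
\end{align}
with possibly random directions $g_{i,t}$.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:delay} and~\ref{as:cost} hold, and let $0<\gamma\le1/(2\bar\mu)$. Suppose that, almost surely,
\begin{align}\label{eq:oracle}
\|g_{i,t}\|\le G,\qquad
\big\|\EE[g_{i,t}\mid z_t]-\nabla_iC_i(z_t)\big\|\le\beta
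\end{align}
for all $i$ and all $t\in\TT^i$ with $t\ge B$. Then, for $T\ge B$,
\begin{align*}
\max_i\frac{\EE\|z_{i,T}-x_i^*\|^2}{r_i^2}
\le3D^2e^{-\gamma\varepsilon T/B}+\frac{\gamma G^2}{\varepsilon}+\frac{\beta^2}{\varepsilon^2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $V_t=\max_j\EE\|z_{j,t}-x_j^*\|^2/r_j^2$, $\rho=1-\gamma\varepsilon$, and $c=\gamma G^2/\varepsilon+\beta^2/\varepsilon^2$. Let agent $i$ update at time $s\ge B$, and write $e_j=\|z_{j,s}-x_j^*\|$. Since the projection is nonexpansive,
\begin{align}\label{eq:step}
&\EE\|z_{i,s+1}-x_i^*\|^2\nonumber\\
&\le\EE\big[e_i^2-2\gamma\langle g_{i,s},z_{i,s}-x_i^*\rangle\big]+\gamma^2G^2\nonumber\\
&\le\EE\Big[(1-2\gamma\mu_i+\gamma\varepsilon)e_i^2+2\gamma\sum_{j\ne i}L_{ij}e_ie_j\Big]+\gamma\varepsilon c\nonumber\\
&\le r_i^2\big(\rho V_s+(1-\rho)c\big).
\end{align}
The second inequality uses \eqref{eq:oracle}, \eqref{eq:key}, and $2\beta e_i\le\varepsilon e_i^2+\beta^2/\varepsilon$. For the third, all coefficients are nonnegative, and $\EE[e_ie_j]\le r_ir_jV_s$ for every $j$ by the Cauchy--Schwarz inequality. We then use $\sum_{j\ne i}L_{ij}r_j\le(\mu_i-\varepsilon)r_i$ and $r_i\ge1$.

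We claim that, for every integer $k\ge1$,
\begin{align}\label{eq:ind}
V_t\le c+\rho^{k-1}D^2\qquad\text{for all }t\ge kB .
\end{align}
For $k=1$ this holds because $V_t\le D^2$. Assume it for $k$, and let $t\ge(k+1)B$. For any agent $i$, the latest update time $s<t$ satisfies $s\ge t-B\ge kB$ and $z_{i,t}=z_{i,s+1}$. Hence \eqref{eq:step} gives
\begin{align*}
V_t\le\rho(c+\rho^{k-1}D^2)+(1-\rho)c=c+\rho^kD^2,
\end{align*}
which proves the claim. Finally, take $k=\lfloor T/B\rfloor$. Since $2\gamma\varepsilon\le1$, we have $\rho^{k-1}\le e^{-\gamma\varepsilon(T/B-2)}\le3e^{-\gamma\varepsilon T/B}$.
\end{proof}

In Lemma~\ref{lem:main}, the parameter $B$ affects only how fast the initial error is forgotten. The residual error $c$ does not involve $B$.

\section{First-Order Asynchronous Games}\label{sec:FO}

In this section, an updating agent knows its exact gradient. Starting from $x_1\in\X$, Algorithm~1 of \cite{wang} sets
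\begin{align}\label{eq:FO}
x_{i,t+1}=\begin{cases}
\PP_{\X_i}\big(x_{i,t}-\eta\nabla_iC_i(x_t)\big),&t\in\TT^i,\\
x_{i,t},&t\notin\TT^i.
\end{cases}
\end{align}

\begin{assumption}\label{as:grad}
The norms $\|\nabla_iC_i\|$ are at most $U$ on $\X$.
\end{assumption}

The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:FO}
Under Assumptions~\ref{as:delay}--\ref{as:grad}, let $T\ge2B$ and $\eta=\frac{B\ln(T/B)}{\varepsilon T}$. Then the iterates \eqref{eq:FO} satisfy
\begin{align*}
\max_i\|x_{i,T}-x_i^*\|^2=\OO\Big(\frac{B\ln(T/B)}{T}\Big).
\end{align*}
\end{theorem}

Theorem~\ref{thm:FO} is \cite[Theorem~1]{wang} with $B$ in place of $B^3$. The condition $T\ge2B$ is implicit there, since $T/B$ is taken to be an integer and $\eta$ must be positive. The two extra powers of $B$ in \eqref{eq:old} come from adding up to $B$ drift terms, each proportional to $B$. Note also that the constants $L_{ii}$, on which a contraction argument depends, do not enter \eqref{eq:key} or Lemma~\ref{lem:main}.

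\section{Zeroth-Order Asynchronous Games}\label{sec:ZO}

In this section, an updating agent observes only the value of its cost. Fix a perturbation size $\delta\in(0,R)$, and put $\theta=1-\delta/R$ and $\X_i^\delta=\theta\X_i$. Algorithm~2 of \cite{wang} starts from arbitrary $x_{i,1}\in\X_i^\delta$ and $\hat x_{i,0}\in\X_i$. At a time $t\in\TT^i$, agent $i$ draws $u_{i,t}$ uniformly from the unit sphere of $\mathbb{R}^d$, independently of all other draws. It plays $\hat x_{i,t}=x_{i,t}+\delta u_{i,t}$ and sets
\begin{align}\label{eq:ZO}
x_{i,t+1}=\PP_{\X_i^\delta}(x_{i,t}-\eta g_{i,t}),\quad
g_{i,t}=\frac d\delta C_i(\hat x_t)u_{i,t}.
\end{align}
At any other time, it plays $\hat x_{i,t}=\hat x_{i,t-1}$ and keeps $x_{i,t+1}=x_{i,t}$. All played actions are feasible, because $\theta y+\delta v=\theta y+(1-\theta)Rv\in\X_i$ whenever $y\in\X_i$ and $\|v\|\le1$.

We use one standard fact about this estimator \cite{flaxman}, which is the divergence theorem on a ball. If $f$ is continuously differentiable on the closed ball of radius $\delta$ about $y$, and $u$ and $v$ are uniform on the unit sphere and the unit ball, respectively, then
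\begin{align}\label{eq:smooth}
\EE_u\Big[\frac d\delta f(y+\delta u)u\Big]=\EE_v\big[\nabla f(y+\delta v)\big].
\end{align}

\begin{assumption}\label{as:value}
The values $|C_i|$ are at most $U_c$ on $\X$.
\end{assumption}

The next theorem is also proved in the Appendix.

\begin{theorem}\label{thm:ZO}
Under Assumptions~\ref{as:delay}, \ref{as:cost}, and~\ref{as:value}, let $T\ge2B$ and $\eta=\frac{B\ln(T/B)}{\varepsilon T}$. Then, for every $\delta\in(0,R)$, the iterates \eqref{eq:ZO} satisfy
\begin{align}\label{eq:ZOrate}
\max_i\EE\|x_{i,T}-x_i^*\|^2=\OO\Big(\delta^2+\frac{B\ln(T/B)}{\delta^2T}\Big).
\end{align}
\end{theorem}

Theorem~\ref{thm:ZO} contains \cite[Theorem~2]{wang}. The choice made there is $\delta=B/T^{1/3}$, which must be less than $R$ for the algorithm to be defined. It turns \eqref{eq:ZOrate} into
\begin{align*}
\OO\Big(\frac{B^2}{T^{2/3}}+\frac{\ln(T/B)}{BT^{1/3}}\Big),
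\end{align*}
and both terms are $\OO(B^2\ln(T/B)/T^{1/3})$.

It is better to balance the two terms of \eqref{eq:ZOrate}. The choice $\delta=R\,(B\ln(T/B)/T)^{1/4}$ is always less than $R$, and it gives
\begin{align*}
\max_i\EE\|x_{i,T}-x_i^*\|^2=\OO\bigg(\sqrt{\frac{B\ln(T/B)}{T}}\bigg).
\end{align*}
Thus the synchronous rate $\tilde{\OO}(T^{-1/2})$ of \cite{drusvyatskiy,ba} also holds in asynchronous quasidominant games, with no change to the update rule and no further smoothness assumption.

\section{Conclusion}\label{sec:conclusion}

In this work, we obtained both convergence theorems of \cite{wang} from the one-update inequality \eqref{eq:step} and the induction \eqref{eq:ind}. Looking only at each agent's latest update removes the drift estimates and improves the dependence on $B$. Since the bias enters the bound quadratically, the proof also yields the zeroth-order rate $\tilde{\OO}(\sqrt{B/T})$. The zeroth-order result uses that the schedules are fixed in advance. Schedules that react to the observed costs remain to be studied.

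\appendix

\subsection{Proof of Theorem~\ref{thm:FO}}

If $2\eta\bar\mu>1$, then every squared error is at most $D^2\le2\bar\mu D^2\eta$, as required. Otherwise, apply Lemma~\ref{lem:main} with $z_t=x_t$, $\gamma=\eta$, $G=U$, and $\beta=0$. Since $e^{-\eta\varepsilon T/B}=B/T$, we get
\begin{align*}
\|x_{i,T}-x_i^*\|^2\le r_i^2\Big(3D^2+\frac{U^2}{\varepsilon^2}\ln\frac TB\Big)\frac BT ,
\end{align*}
and $\ln(T/B)\ge\ln2$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ZO}}

We must bound the mean-square error by $\OO(\delta^2+\eta/\delta^2)$. If $\delta>R/2$ or $4\eta\bar\mu>1$, then $\delta^2+\eta/\delta^2$ exceeds a positive constant, and the bound $D^2$ suffices. So assume that $\delta\le R/2$ and $4\eta\bar\mu\le1$.

Put $z_t=x_t/\theta\in\X$. Since $\PP_{\theta\X_i}(y)=\theta\PP_{\X_i}(y/\theta)$, the sequence $z_t$ obeys \eqref{eq:generic} with $\gamma=\eta/\theta\in[\eta,2\eta]$, so that $\gamma\le1/(2\bar\mu)$. Moreover,
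\begin{align}\label{eq:close}
\|g_{i,t}\|\le G:=\frac{dU_c}{\delta},\qquad
\|x_{j,t}-z_{j,t}\|\le\frac{\delta D}{R}.
\end{align}

It remains to bound the bias. Let $t\in\TT^i$ with $t\ge B$. The draw $u_{i,t}$ is independent of $(z_t,\hat x_{-i,t})$, so \eqref{eq:smooth} gives
\begin{align}\label{eq:mean}
\EE[g_{i,t}\mid z_t,\hat x_{-i,t}]
=\EE_v\big[\nabla_iC_i(x_{i,t}+\delta v,\hat x_{-i,t})\big].
\end{align}
As $t\ge B$, each agent $j$ has a latest update time $s\le t$. Then $\hat x_{j,t}=x_{j,s}+\delta u_{j,s}$, while $x_{j,t}$ is either $x_{j,s}$ or $x_{j,s+1}$. Hence $\|\hat x_{j,t}-x_{j,t}\|\le\delta+\eta G$. By \eqref{eq:close}, each block of the argument of $\nabla_iC_i$ in \eqref{eq:mean} is therefore within $\delta+\eta G+\delta D/R$ of the corresponding block of $z_t$. Using the Lipschitz bounds and then conditioning on $z_t$ alone, we obtain \eqref{eq:oracle} with
\begin{align*}
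\beta=\Big(\delta+\eta G+\frac{\delta D}{R}\Big)\max_i\sum_{j=1}^NL_{ij}
=\OO\Big(\delta+\frac\eta\delta\Big).
\end{align*}

Lemma~\ref{lem:main} and \eqref{eq:close} now yield
\begin{align*}
\EE\|x_{i,T}-x_i^*\|^2
&\le2\,\EE\|z_{i,T}-x_i^*\|^2+\frac{2\delta^2D^2}{R^2}\\
&=\OO\Big(\frac BT+\frac{\eta}{\delta^2}+\frac{\eta^2}{\delta^2}+\delta^2\Big).
\end{align*}
Since $B/T\le\varepsilon\eta/\ln2$, $\delta<R$, and $\eta\le1/(4\bar\mu)$, the first and third terms are $\OO(\eta/\delta^2)$. This proves \eqref{eq:ZOrate}.\hfill$\square$

\end{document}
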